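# Logarithmic Stable Regret in Every Equilibrium of Many-to-One Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for matching markets reach a stable matching quickly when the players follow them. Existing incentive guarantees only limit what one deviating player can gain. They do not bound the regret when every player acts in her own interest, and a deviation worth little to one player can cost others a linear amount. We give a mechanism without money under which *every exact Bayes–Nash equilibrium* has logarithmic player-optimal stable regret *on every instance* with a positive preference gap $\Delta$. The mechanism never sees rewards and knows neither $\Delta$ nor the players' priors. These may be correlated and may differ across players, provided their densities are bounded above and below. For $N$ players, $K$ arms and Bernoulli rewards with means bounded away from zero, the regret is $O(\max\{N,K\}\log T/\Delta^2)$ once the horizon $T$ exceeds a polynomial threshold. This is the rate of explore-then-deferred-acceptance with obedient players. The result covers responsive preferences and, more generally, substitutable preferences obeying the law of aggregate demand, when there is room for every player. We also prove two impossibility results. Without the law of aggregate demand, even sublinear regret can be unattainable in equilibrium. If one player knows the others' preferences, the time spent outside the player-optimal stable matching cannot in general be polynomial in $\log T$ and $1/\Delta$.

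## 1 Introduction

Labor markets and college admissions are standard examples of two-sided matching, and stability is the usual requirement on their outcome (Gale and Shapley 1962; Roth and Sotomayor 1990). The classical theory takes preferences as given. On an online platform, a worker often discovers how much she likes an employer only by working for it.

Multi-armed bandits model this process. Players are matched to arms repeatedly and learn from their rewards. The player-optimal stable regret compares these rewards with the stable matching that the players like best (Liu, Mania, and Jordan 2020). When all players obey the algorithm, regret $O(K\log T/\Delta^2)$ is achievable (Zhang, Wang, and Fang 2022; Kong and Li 2023).

Rewards are private, however, and players need not obey. Liu et al. (2021) asked whether low regret and incentive compatibility can be combined under arbitrary preferences. Kong and Li (2024) observed that one player can stall their explore-then-deferred-acceptance (ETDA) algorithm forever and profit from doing so. Their adaptive version, AETDA, ensures that a single deviator cannot improve her *final arm*. Other works bound her gain in cumulative reward.

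None of these guarantees makes obedience optimal, and the regret bounds no longer apply once a player takes a small gain. This matters because in deferred acceptance (DA) a player can change the partners of others without changing her own. The market may need her to learn a comparison that is worthless to her.

In this paper, we bound the regret of the play that results when all players maximize their own cumulative rewards.

- **Regret in every equilibrium (Theorem 1).** We propose certified ETDA (CETDA). It has an exact equilibrium, and all of its equilibria have regret $O(\max\{N,K\}\log T/\Delta^2)$ after a polynomial burn-in. The main idea is to audit a player's reports only when *another* player pays for a very long exploration. This is likely enough under the prior to enforce accurate reports, yet it almost never happens on a fixed instance with a positive gap.
- **The law of aggregate demand is needed (Theorem 2).** Every substitutable preference that violates it belongs to a three-arm market in which no mechanism attains sublinear regret in equilibrium.
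- **Uncertainty about others is needed (Theorem 3).** The guarantee of Theorem 1 is unattainable if a player knows the others' preferences, even in approximate equilibrium.

Table 1 compares Theorem 1 with the closest results.

| | Regret bound | Setting | Incentive guarantee |
|---|---|---|---|
| Liu, Mania, and Jordan (2020) | $O(K\log T/\Delta^2)$ | one-to-one, known $\Delta$ | bounded gain for one deviator |
| Sankararaman et al. (2021) | $O(NK\log T/\Delta^2)$ | serial dictatorship | bounded gain for one deviator |
| Kong and Li (2023) | $O(K\log T/\Delta^2)$ | one-to-one | none |
| Kong, Wang, and Li (2024) | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ | one-to-one | none |
| Kong and Li (2024), ETDA | $O(K\log T/\Delta^2)$ | responsive, $N\le KC_{\min}$ | none |
| Kong and Li (2024), AETDA | $O(N\min\{N,K\}C\log T/\Delta^2)$ | responsive, $N\le C$ | no better final arm for one deviator |
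| **This paper** | $O(K\log T/\Delta^2)$ | responsive, $N\le KC_{\min}$ | **bound holds in every exact equilibrium** |
| **This paper** | $O(\max\{N,K\}\log T/\Delta^2)$ | regular (Definition 1) | **bound holds in every exact equilibrium** |

*Table 1: Player-optimal stable regret. $C$ and $C_{\min}$ are the total and the smallest capacity. Gap definitions differ between rows. Ours is that of ETDA, which can be smaller than that of AETDA. Our bounds use a central platform and Bernoulli rewards with means at least a constant, and they hold after a polynomial burn-in.*

## 2 Related Work

Stable matchings exist under substitutable preferences (Kelso and Crawford 1982; Roth and Sotomayor 1990). Hatfield and Milgrom (2005) showed that the law of aggregate demand makes DA strategy-proof for the proposing side, and that violating it permits manipulation. Our Theorem 2 starts from their construction. Example 1 uses a priority cycle of the kind studied by Ergin (2002).

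For obedient learners, Sankararaman et al. (2021) proved that a dependence on $\log T/\Delta^2$ is unavoidable. Wang and Li (2025) matched their lower bound under serial dictatorship, and Xu et al. (2026) studied exact regret coefficients in that setting. Wang et al. (2022) introduced the many-to-one problem. Basu (2025) studied the number of unstable rounds. The closest work is Kong and Li (2024), whose ETDA algorithm provides the outline of our mechanism.

Strategic learners have also been studied in other models. Boursier and Perchet (2020) construct approximate equilibria for multi-player bandits. Kandasamy et al. (2023) learn a VCG mechanism using payments. Dai, Blanchard, and Jaillet (2025) allocate without money or priors using audits that verify an agent's utility, whereas our audits verify nothing.

We use three classical tools: the spherical scoring rule (see Gneiting and Raftery 2007), withholding service in place of payments (Hartline and Roughgarden 2008), and small lotteries that make truthful reports strictly optimal (Abreu and Matsushima 1992). To our knowledge, using other players' near-ties to trigger such lotteries is new.

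## 3 Setting

There are players $\mathcal N=\{p_1,\dots,p_N\}$ and a set $\mathcal K$ of $K$ arms. Arm $j$ has a strict preference over sets of players, and $\mathrm{Ch}_j(P)$ is its favorite subset of $P$. These preferences are public. A set $P$ is *feasible* for $j$ if $\mathrm{Ch}_j(P)=P$. A matching is feasible if each arm holds a feasible set. Let $\mathcal K_i$ be the set of arms for which $\{p_i\}$ is feasible. Throughout, at least two players have $|\mathcal K_i|\ge2$.

**Definition 1.** A market is *regular* if it satisfies three conditions.

1. *Substitutability:* $\mathrm{Ch}_j(P')\cap P\subseteq \mathrm{Ch}_j(P)$ whenever $P\subseteq P'$.
2. *Law of aggregate demand (LAD):* $|\mathrm{Ch}_j(P)|\le|\mathrm{Ch}_j(P')|$ whenever $P\subseteq P'$.
3. *Vacancy:* in any feasible matching, any unmatched player can be added to some arm while preserving feasibility.

A responsive arm accepts its best applicants up to a capacity. Responsive markets with $N\le C$ are regular, including one-to-one markets with $N\le K$. Vacancy also holds whenever some arm, such as an outside option, accepts everyone.

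In each of $T$ rounds, a platform chooses a feasible matching. If $p_i$ is matched to $j$, she receives an independent Bernoulli reward with unknown mean $\mu_{i,j}\in J=[\mu_0,1]$, where $\mu_0\in(0,1/2]$ is known. Unmatched players receive zero. Matchings are public, and each reward is seen only by its recipient. Players act by exchanging private messages with the platform. A *mechanism* is any randomized rule for the platform. Decentralized protocols are the special case in which the platform forwards proposals to the arms.

An *instance* is a vector $\mu=(\mu_i)_i$ with $\mu_i\in J^{\mathcal K_i}$. Let $\overline m$ be its player-optimal stable matching, $A(t)$ the matching in round $t$, and $X_i(t)$ the reward of $p_i$. Define

$$
\overline R_i(T;\mu)=\mathbb E_\mu\sum_{t=1}^T\big(\mu_{i,\overline m_i}-X_i(t)\big),\qquad
D(T;\mu)=\mathbb E_\mu\sum_{t=1}^T\mathbf 1\{A(t)\ne\overline m\}.
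$$

Then $\overline R_i\le D$. Neither quantity averages over instances.

**Definition 2.** For $v\in\mathbb R^{\mathcal K_i}$, let $\operatorname{gap}(v)$ be the smallest difference between consecutive values among its $\min\{N+1,|\mathcal K_i|\}$ largest entries. Set $\operatorname{gap}(v)=\infty$ if $|\mathcal K_i|=1$. The preference gap is $\Delta=\min_i\operatorname{gap}(\mu_i)$.

Players do not know the instance, so they evaluate strategies using priors.

**Definition 3.** Priors $P^1,\dots,P^N$ over instances are *$(\beta,B)$-bounded* if $1/B\le dP^i/dQ\le B$ for all $i$, for some measure $Q$ under which all means are independent with densities in $[1/\beta,\beta]$ on $J$. An *equilibrium* is a profile of mixed strategies in which each $p_i$ exactly maximizes her expected total reward under $P^i$.

Independent uniform means correspond to $\beta=2$ and $B=1$. Any priors with joint densities bounded above and away from zero are covered for some $B$.

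## 4 Certified ETDA (CETDA) Algorithm

Stalling can be deterred by charging players for exploration. The harder problem is that they then stop too early.

**Example 1.** Arms $a$ and $b$ have capacity one, and arm $c$ accepts everyone. Arm $a$ ranks $p_2\succ p_3\succ p_1$. Arm $b$ ranks $p_1\succ p_2$ and never accepts $p_3$. On $(a,b,c)$, let $\mu_1=(1,\frac34,\frac12)$ and $\mu_2=(\frac34,1,\frac12)$. If $p_3$ prefers $c$ to $a$, then $\overline m=(a,b,c)$. Otherwise $\overline m=(b,a,c)$. The comparison made by $p_3$ determines the arms of both other players, but she receives $c$ either way.

CETDA therefore lets a player stop early only if she reports estimates whose gaps are large enough for her sample size. An audit makes these reports accurate.

A *cycle* is a fixed sequence of $H\le\max\{N,K\}$ feasible matchings in which each $p_i$ meets each arm of $\mathcal K_i$ exactly once. Cyclic shifts give $H=\max\{N,K\}$. In responsive markets with $N\le KC_{\min}$, they give $H=K$. Let $M_i=\min\{N,|\mathcal K_i|\}$ and $M=\max_iM_i$, and set

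$$
q=\lfloor T^{1/10}\rfloor,\qquad n_1=\lceil(64M)^2\log T\rceil,\qquad
\varepsilon_n=4\sqrt{\frac{\log T}{n}},\qquad w=\Big\lceil\frac{H+2}{\mu_0}\Big\rceil .
$$

The *early checkpoints* are those of the numbers $n_1,2n_1,4n_1,\dots$ that are smaller than $q$. Let $L$ be their number. The *free checkpoints* are $q$, $q^3$ and $q^6$. A report $v\in J^{\mathcal K_i}$ is a *certificate* at checkpoint $n$ if

$$
\operatorname{gap}(v)\ \ge\ 10\,\varepsilon_n\|v\|_\infty/\mu_0. \tag{1}
$$

**Algorithm 1: CETDA (from the view of the platform)**

1. **Explore.** Run cycles $n=1,2,\dots$ until every player has submitted a ranking.
   - After an early checkpoint $n$, collect a report $v_{i,n}\in J^{\mathcal K_i}$ from every player. A player whose report is a certificate may submit.
   - After a free checkpoint, any player may submit. At $q^6$, all remaining players must submit.
   - Each $p_i$ submits once, privately and irrevocably. Let $r_i$ be her ranking of $\mathcal K_i$ and $\tau_i$ her checkpoint. She is *late* if $\tau_i>q$. Let $\Theta=\max_i\tau_i$.
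2. **Replay.** In each of $\Theta$ rounds, draw a player $p_i$ uniformly. For $k\le M_i$, match her to $r_i(k)$ with probability $(M_i+1-k)/M^2$.
3. **Audit.** If someone is late and $L\ge1$, run $q^3$ further rounds. In each, draw a player $p_i$ and an early checkpoint $n$ uniformly. If a player *other than* $p_i$ is late, match $p_i$ to arm $j$ with probability $v_{i,n}(j)/(\sqrt K\|v_{i,n}\|_2)$.
4. **Commit.** Play the outcome $f(r)$ of player-proposing DA in all remaining rounds, except that each $p_i$ is unmatched in the first $w\tau_i$ of them.

In Lines 2 and 3, the probabilities sum to at most one and all other players are unmatched. The run is cut off at round $T$.

Each part has one purpose. Sealed submissions prevent a player from influencing the rankings of others, so DA remains strategy-proof. The fee $w\tau_i$ makes delay costly. The replay gives a strict reason to rank correctly. The audit rewards a report for pointing in the direction of the player's posterior mean.

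An effective audit takes polynomially many rounds, so it cannot be run on instances with a large gap. CETDA runs it only when a player is late. We show that players sometimes choose to be late when their two best arms are nearly tied, and that this has prior probability at least of order $q^{-1/2}$. No player can rule out such a tie for someone else. She therefore expects at least order $q^{5/2}$ audit rounds, whereas a false certificate saves her only order $q$ rounds.

### 4.1 Theoretical Analysis

**Theorem 1.** *In a regular market with $(\beta,B)$-bounded priors, CETDA has an equilibrium. There is a threshold $T_0=c(\beta)\,(NKB/\mu_0)^{O(1)}$ such that, in every equilibrium and for every instance $\mu$ with $\Delta>0$ and $T\ge T_0\Delta^{-21}$,*

$$
\max_i\overline R_i(T;\mu)\ \le\ D(T;\mu)\ \le\ O\!\left(\frac{H\log T}{\mu_0^3\Delta^2}\right).
$$

*Here $c(\beta)$ depends only on $\beta$, and the constants in $O(\cdot)$ are absolute.*

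The proof is in Appendix A. Adding $T_0\Delta^{-21}$ to the bound makes it valid for all $T$. The priors affect only this threshold, whose exponent we have not optimized.

For constant $\mu_0$, Theorem 1 matches the bound of ETDA, although no player is assumed to follow a recommendation. It also yields exact Bayesian incentive compatibility in the usual sense. A platform that knows the priors can ask for rewards and run the equilibrium strategies on the players' behalf. Truthful reporting is then an exact equilibrium, since any misreporting induces a strategy of the original game.

## 5 Impossibility Results

We now show that neither LAD nor the uncertainty about other players can be dropped. Both results apply to all mechanisms, including those that know the prior.

**Theorem 2.** *Let $\mathrm{Ch}$ be any substitutable choice function that violates LAD. There are a market satisfying vacancy, consisting of an arm with choice function $\mathrm{Ch}$ and two responsive arms, and a bounded common prior with the following property. No sequence of mechanisms and strategy profiles, indexed by $T$, satisfies both conditions below.*

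1. *Every player gains at most $o(T)$ in expectation by deviating.*
2. *$\overline R_i(T;\mu)\le o(T)$ for every player and every instance with $\Delta>0$.*

This does not follow directly from the manipulability of DA, because low regret also allows outcomes that are better for the players than $\overline m$. The proof, in Appendix B, combines deviations by two different players.

**Theorem 3.** *In Example 1, let $\mu_1,\mu_2$ be known and let $\mu_3$ be uniform on $[\frac12,1]^2$. Consider any mechanism and strategy profile under which $p_3$ gains at most $\eta$ in expectation by deviating. Suppose $D(T;\mu)\le R$ on all these instances with $\Delta\ge1/100$. Then one of the instances satisfies*

$$
\Delta\ge\frac{1}{50000\,(1+R+\eta)}\qquad\text{and}\qquad D(T;\mu)\ge \frac T4 .
$$

The proof is in Appendix C. If $\eta$ is polylogarithmic in $T$, then $D$ has no bound polynomial in $\log T$ and $1/\Delta$. The market is regular, so Theorem 1 gives such a bound as soon as the priors are bounded. In particular, Theorem 1 has no analogue for strategies that remain optimal after the others' preferences are revealed. Theorem 3 concerns $D$, and we do not claim it for $\overline R_i$.

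## 6 Conclusion

We have shown that a many-to-one market can learn its player-optimal stable matching at a logarithmic cost when all players are strategic. The guarantee holds in every exact equilibrium and requires no money, verification or knowledge of priors. It relies on the law of aggregate demand and on uncertainty about other players, and it fails without either.

The best burn-in remains open, as does the removal of the known lower bound $\mu_0$. It would also be interesting to obtain, in equilibrium, a bound that involves only the gaps down to each player's stable arm.

## Appendix A. Proof of Theorem 1

**Proof sketch.** In every equilibrium, some player has a real choice between two arms with non-negligible probability (Lemma 6). When these arms are nearly tied, she sometimes explores until $q^6$ (Lemma 5). The resulting long replay gives a second player a reason to be late. Hence every player fears an audit (Lemma 4), and her certificates are accurate (Lemma 3). An accurate certificate prevents her from stopping before she knows her ranking, and the fee makes her stop soon afterwards.

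### A.1 Notation

We write $\Lambda$ for a quantity of size at most $c(\beta)(NKB/\mu_0)^{O(1)}$ that is independent of $T$, $\mu$ and the equilibrium. Its value may change between occurrences. We choose $T_0$ so that $\sqrt q\ge\Lambda\log T$ for all $T\geq T_0$ and each of the finitely many such quantities below. Put $W=H+2+w$. In particular, $Wq^6\le T/2$.

Draw all exploration rewards in advance. A *history* $h$ of $p_i$ at checkpoint $n$ consists of her first $n$ rewards from each arm. While exploration lasts, she observes nothing else. Thus a pure strategy specifies her reports, $\tau_i$ and $r_i$ as functions of her own rewards alone, and her deviations do not change these quantities for other players.

There are finitely many histories, reports lie in a compact set, and (1) is a closed condition. The pure strategy spaces are therefore compact, and expected payoffs are continuous. An equilibrium exists by Lemma 8.

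Fix an equilibrium. Almost every pure strategy that a player uses is a best response. Every history has positive prior probability, so a best response cannot be improved conditionally on any history.

We write $x$ for the random instance under a prior and $\mu$ for the true instance. We extend $Q$ and $P^i$ to rewards and actions, which preserves the bounds on $dP^i/dQ$. Under $Q$, the means, rewards and actions of different players are independent.

Let $\Theta_{-i}=\max_{k\ne i}\tau_k$ and $F_i=\{\Theta_{-i}>q\}$. Each match is chosen before its reward is seen, so the expected total reward of $p_i$ is the expectation of $g_i+\alpha_i$, where

$$
\begin{aligned}
g_i={}&\Theta\sum_{j\in\mathcal K_i}x_{i,j}+\frac{\Theta}{NM^2}\sum_{k=1}^{M_i}(M_i+1-k)\,x_{i,r_i(k)}\\
&+\big(T-(H+1)\Theta-q^3\mathbf 1\{\Theta>q\}-w\tau_i\big)\,x_{i,f_i(r)},\\[4pt]
\alpha_i={}&\mathbf 1_{F_i}\,\frac{q^3}{NL\sqrt K}\sum_{n\text{ early}}\frac{\langle v_{i,n},x_i\rangle}{\|v_{i,n}\|_2}.
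\end{aligned}
$$

We have $0\le g_i\le T$, and $\alpha_i$ does not depend on $\tau_i$ or $r_i$. For a history $h$, let

$$
\bar x(h)=\mathbb E_{P^i}[x_i\mid h,F_i],
$$

which is well defined by Lemma 4. By Cauchy–Schwarz, reporting $\bar x(h)$ at $h$ maximizes the expected contribution of that report to $\alpha_i$.

The *menu* $\Gamma_i=\{f_i(r_i',r_{-i}):r_i'\text{ a ranking}\}$ depends only on the other players. By Lemma 7, $f_i(r)$ is the arm of $\Gamma_i$ that $r_i$ ranks highest. A ranking is *correct* for $x_i$ if its first $M_i$ entries are the $M_i$ best arms in order.

A history $h$ at checkpoint $n$ is *typical* for $\mu_i$ if

$$
Q(\|x_i-\mu_i\|_\infty>\varepsilon_n\mid h)\le T^{-4}.
$$

We also use that $\operatorname{gap}$ is positively homogeneous and 2-Lipschitz in $\|\cdot\|_\infty$.

### A.2 Main Proof

Let $n^*$ be the first of $n_1,2n_1,\dots$ with $\varepsilon_{n^*}\le\mu_0\Delta/14$. Since $\Delta\le1/(M-1)\le2/M$,

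$$
n^*=O\big(\log T/(\mu_0\Delta)^2\big).
$$

The condition $T\ge T_0\Delta^{-21}$ gives $n^*<q$, so $n^*$ is an early checkpoint. By Lemma 2, with probability at least $1-1/T$ under $\mu$, all histories of all players are typical. We work on this event.

*Every player submits by $n^*$.* Suppose $p_i$ does not. Let $h$ be her history at $n^*$ and write $\varepsilon=\varepsilon_{n^*}$. By Lemma 2,

$$
\operatorname{gap}(\bar x(h))\ge\Delta-4\varepsilon\ge10\varepsilon/\mu_0,
$$

so $\bar x(h)$ is a certificate. Let her deviate at $h$ by reporting $\bar x(h)$ and submitting a ranking correct for $\mu_i$, keeping her other reports. The expectation of $\alpha_i$ does not decrease. When $\|x_i-\mu_i\|_\infty\le\varepsilon$, the ranking is also correct for $x_i$, so $g_i$ increases by at least $1$ by Lemma 1(a,b). The remaining event has conditional probability at most $T^{-3}$ and costs at most $T$. The deviation is strictly profitable, a contradiction.

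*Every submitted ranking is correct.* Suppose $p_i$ submits at checkpoint $n\le n^*$ with history $h$ and certificate $v$. Rescale $v$ to a vector $\tilde v$ with $\|\tilde v\|_2=\|\bar x(h)\|_2$. All entries of $\bar x(h)$ are at least $\mu_0$, so $\|\tilde v\|_\infty\ge\mu_0$. By (1), $\operatorname{gap}(\tilde v)\ge10\varepsilon_n$. Lemmas 2 and 3 give $\|\tilde v-\mu_i\|_\infty\le3\varepsilon_n$, and hence

$$
\operatorname{gap}(\mu_i)\ge4\varepsilon_n .
$$

With conditional probability at least $1-T^{-3}$, the vectors $x_i$ and $\mu_i$ therefore have the same correct rankings, and $\operatorname{gap}(x_i)\ge2\varepsilon_n$. If her ranking were incorrect for $\mu_i$, then by Lemma 1(b) correcting it would gain at least

$$
(1-T^{-3})\frac{2n\varepsilon_n}{NM^2}-T^{-2}>0,
$$

again a contradiction.

By Lemma 7, $f(r)=\overline m$. Nobody is late, so there is no audit. The matching differs from $\overline m$ in at most $(H+1+w)n^*$ rounds. Including the atypical event,

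$$
D(T;\mu)\le(H+1+w)n^*+1=O\big(H\log T/(\mu_0^3\Delta^2)\big).\qquad\blacksquare
$$

### A.3 Lemmas

For distinct $a,b\in\mathcal K_i$, define

$$
Z_i(a,b)=\frac{\Theta_{-i}}{NM^2}+\frac T2\,\mathbf 1\{a,b\in\Gamma_i\}.
$$

This variable depends only on the other players. It measures what $p_i$ has at stake in comparing $a$ with $b$.

**Lemma 1.** *Fix $x$ and the others' actions, and view $g_i$ as a function of her checkpoint $\tau$ and ranking $\sigma$. Let $\sigma^*$ be correct for $x_i$. In (c) and (d), let $a$ and $b$ be her best and second-best arms.*

*(a) If $\tau<\tau'$, then $1\le g_i(\tau,\sigma)-g_i(\tau',\sigma)\le W\tau'$.*

*(b) $g_i(\tau,\sigma^*)-g_i(\tau,\sigma)\ge0$. If $\sigma$ is incorrect, this difference is at least $\tau\operatorname{gap}(x_i)/(NM^2)$.*

*(c) If $\sigma$ ranks $b$ above $a$, the difference in (b) is at least $(x_{i,a}-x_{i,b})Z_i(a,b)$.*

*(d) If $a$ is not first in $\sigma$, moving it to the front increases $g_i$ by at least $\tau(x_{i,a}-x_{i,b})/(NM^2)$.*

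*Proof.* (a) The delay increases $\Theta$ by between $0$ and $\tau'-\tau$. The first two terms of $g_i$ thus increase by between $0$ and $(H+1)(\tau'-\tau)$. The third decreases by at least $w\mu_0(\tau'-\tau)\ge(H+2)(\tau'-\tau)$. It decreases by at most $(H+1+w)\tau'+q^3\mathbf 1\{\tau'>q\}\le W\tau'$.

(b) The weighted sum in $g_i$ equals $\sum_{k\le M_i}\sum_{l\le k}x_{i,\sigma(l)}$. A correct ranking maximizes each inner sum. At the first incorrect position, the inner sum loses at least $\operatorname{gap}(x_i)$. By Lemma 7, a correct ranking also obtains a best arm of $\Gamma_i$. Finally, $\Theta\ge\tau$.

(c) The first inner sum loses at least $x_{i,a}-x_{i,b}$. If $a,b\in\Gamma_i$, then $\sigma$ does not obtain $a$, and it loses at least the same amount in each of at least $T/2$ committed rounds.

(d) No inner sum decreases, and the first increases by at least $x_{i,a}-x_{i,b}$. Her DA arm either becomes $a$ or stays the same. $\square$

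**Lemma 2.** *Under any $\mu_i$, with probability at least $1-T^{-2}$, the histories of $p_i$ at all checkpoints are typical. Let $h$ be typical at checkpoint $n$, and let $F$ be any event of positive probability determined by the others' actions. Then*

$$
P^i(\|x_i-\mu_i\|_\infty>\varepsilon_n\mid h,F)\le T^{-3},\qquad
\big\|\mathbb E_{P^i}[x_i\mid h,F]-\mu_i\big\|_\infty\le2\varepsilon_n .
$$

*Proof.* Consider one arm with true mean $u$ and $S$ successes in $n$ samples. The likelihood $\ell(y)=y^S(1-y)^{n-S}$ is log-concave and at most one. Hence

$$
\ell\big((1-\tfrac1n)u+\tfrac yn\big)\ge\ell(u)^{1-1/n}\ell(y)^{1/n}\ge\ell(u)\min\{y,1-y\}.
$$

Integrating over $y\in[\frac12,1]$ gives $\int_J\ell\ge\ell(u)/(8n)$. The $Q$-posterior mass of $Y=\{y\in J:|y-u|>\varepsilon_n\}$ is therefore at most

$$
8\beta^2n\int_Y\frac{\ell(y)}{\ell(u)}\,dy.
$$

Let $G=\{|S/n-u|\le\varepsilon_n/2\}$. Hoeffding's inequality gives $\mathbb P_u(G^c)\le2T^{-8}$. For $y\in Y$, it also gives

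$$
\mathbb E_u[\mathbf 1_G\,\ell(y)/\ell(u)]\le\mathbb P_y(G)\le T^{-8}.
$$

The expected posterior mass of $Y$ is thus at most $10\beta^2nT^{-8}$. Sum over arms, apply Markov's inequality, and sum over checkpoints. The probability that some history is atypical is at most $50\beta^2Kq^6T^{-4}\le T^{-2}$.

Under $Q$, the event $F$ is independent of $(x_i,h)$. Passing from $Q$ to $P^i$ changes conditional probabilities by a factor of at most $B^2\le T$. This proves the first inequality. The second follows because $T^{-3}\le\varepsilon_n$. $\square$

**Lemma 3.** *Suppose a best response submits at an early checkpoint $n$ with history $h$ and report $v$. Write $\bar x=\bar x(h)$ and $\tilde v=v\|\bar x\|_2/\|v\|_2$. Then $\|\tilde v-\bar x\|_2\le\varepsilon_n$.*

*Proof.* She can instead report $\bar x$ at $h$, keep her other reports, and submit the same ranking at the free checkpoint $q$. By Lemma 1(a), this lowers $g_i$ by at most $Wq$. It raises the conditional expectation of $\alpha_i$ by

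$$
P^i(F_i\mid h)\,\frac{q^3}{NL\sqrt K}\Big(\|\bar x\|_2-\frac{\langle v,\bar x\rangle}{\|v\|_2}\Big)
=P^i(F_i\mid h)\,\frac{q^3}{NL\sqrt K}\cdot\frac{\|\tilde v-\bar x\|_2^2}{2\|\bar x\|_2}.
$$

By Lemma 4, $P^i(F_i\mid h)\ge Q(F_i)/B^2\ge1/(\Lambda\sqrt q)$. Also $\|\bar x\|_2\le\sqrt K$ and $L\le\log_2T$. Since the deviation is not profitable,

$$
\|\tilde v-\bar x\|_2^2\le\Lambda q^{-3/2}\log T\le1/q\le\varepsilon_n^2.\qquad\square
$$

**Lemma 4.** *Every player satisfies $Q(F_i)\ge1/(\Lambda\sqrt q)$.*

*Proof.* Lemma 6 gives a player $p_k$ and arms $a,b$ with $\mathbb E_QZ_k(a,b)\ge q^{10}/\Lambda$. Both cases of Lemma 5 apply, so

$$
Q(\tau_k>q)\ge\frac1{\Lambda q^{1/2}},\qquad Q(\tau_k=q^6)\ge\frac1{\Lambda q^{3/2}}.
$$

Take another player $p_l$ with two distinct arms $a',b'\in\mathcal K_l$. Since $\Theta_{-l}\ge\tau_k$, we have $\mathbb E_QZ_l(a',b')\ge q^{9/2}/\Lambda$. Lemma 5 with $(s,s')=(q,q^3)$ gives $Q(\tau_l>q)\ge1/(\Lambda\sqrt q)$. Every player differs from at least one of $p_k$ and $p_l$. $\square$

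**Lemma 5.** *There is a $\Lambda$ with the following property. Let $(s,s')$ be $(q,q^3)$ or $(q^3,q^6)$. If $\mathbb E_QZ_i(a,b)\ge\Lambda ss'$, then $Q(\tau_i>s)\ge1/(\Lambda\sqrt s)$.*

*Proof.* Put $d=1/(32\sqrt{Ks})$. Let $\mathcal A$ be the set of vectors $x_i$ such that

- $x_{i,a},x_{i,b}\in[1-\frac1{4K},1-\frac1{8K}]$ and $d\le|x_{i,a}-x_{i,b}|\le2d$;
- all other entries are at most $1-\frac1{2K}$ and are pairwise at least $d$ apart.

On $\mathcal A$, the arms $a,b$ are her two best, and all entries are at least $d$ apart. Let $\rho$ be the measure on $\mathcal A$ obtained from $Q$ by replacing the densities of $x_{i,a}$ and $x_{i,b}$ with $1/\beta$. Then $\rho\le Q$, and $\rho$ is invariant under swapping these two coordinates.

The first condition defines a region of area at least $d/(8K)$. The second holds with $Q$-probability at least

$$
\max\Big\{1-\frac\beta{2K},\frac1{4\beta}\Big\}^K-\beta K^2d .
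$$

The first term is bounded below by a positive constant depending only on $\beta$. The second is at most half that constant, by the choice of $T_0$. Hence the total mass of $\rho$ satisfies $|\rho|\ge d/\Lambda_1$, for a quantity $\Lambda_1$ of the same form as $\Lambda$. It suffices to rule out $Q(\tau_i>s)\le|\rho|/4$, so assume this inequality.

Let $E$ be the event that $\tau_i\le s$ and her ranking orders $a,b$ incorrectly. For $x_i\in\mathcal A$, let $x_i'$ be its swap. By Lemma 9, the laws of her first $s$ cycles under $x_i$ and $x_i'$ have divergence at most $2s(2d)^2\cdot10K$. Their total variation distance is thus at most $1/4$. A submitted ranking orders $a,b$ incorrectly for exactly one of the two vectors, so

$$
\mathbb P_{x_i}(E)+\mathbb P_{x_i'}(E)\ge\mathbb P_{x_i}(\tau_i\le s)-\tfrac14 .
$$

Integrating against $\rho$ gives

$$
2\,Q(E\cap\{x_i\in\mathcal A\})\ \ge\ \tfrac34|\rho|-Q(\tau_i>s)\ \ge\ \tfrac12|\rho|. \tag{2}
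$$

Consider the following deviation, which keeps all reports. Whenever she would submit by $s$, she waits until $s'$. If her empirical means are then pairwise at least $d/2$ apart, she submits their order. Otherwise she submits her original ranking.

Let $G$ be the event that all her empirical means at $s'$ have error less than $d/4$. For every $x_i$,

$$
\mathbb P_{x_i}(G^c)\le2Ke^{-s'd^2/8}\le T^{-2},
$$

since $s'/s\ge q^2$. On $G$, she submits either a correct ranking or the original one. On $G\cap\{x_i\in\mathcal A\}$, every postponed submission is correct.

By Lemma 1(a), waiting costs at most $Ws'$. By Lemma 1(b,c), the change of ranking is harmless on $G$ and gains at least $dZ_i(a,b)$ on $E\cap G\cap\{x_i\in\mathcal A\}$. Under $Q$, this event is independent of $Z_i(a,b)$. Using (2) and $P^i\ge Q/B$, her expected gain is at least

$$
\frac dB\Big(\frac{|\rho|}4-T^{-2}\Big)\mathbb E_QZ_i(a,b)-Ws'-1
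\ \ge\ \frac{\mathbb E_QZ_i(a,b)}{8192\,KB\Lambda_1s}-Ws'-1 .
$$

This is positive under the hypothesis with a suitable $\Lambda$, contradicting equilibrium. $\square$

**Lemma 6.** *There are a player $p_k$ and distinct arms $a,b$ with $Q(a,b\in\Gamma_k)\ge1/\Lambda$.*

*Proof.* Let $O_j=\mathrm{Ch}_j(\mathcal N)$. By substitutability, arm $j$ never rejects a member of $O_j$, so $j$ is always in that player's menu. If two of these sets intersect, we are done.

Assume they are disjoint. By LAD, every feasible set for $j$ has size at most $|O_j|$. DA matches everyone, so the sets $O_j$ partition $\mathcal N$. Call $j$ the *home* of the players in $O_j$. Every arm in some $\mathcal K_i$ has $O_j\ne\emptyset$ by LAD. Thus $|\mathcal K_i|\le N$, and so $|\mathcal K_i|\le M$, for all $i$.

*Step 1: each $p_i$ ranks each $a\in\mathcal K_i$ first with $Q$-probability at least $1/\Lambda$.* Consider the vectors $\mu_i$ with $\mu_{i,a}\ge1-\frac1{4M}$ and all other entries at most $1-\frac1{2M}$. They have $Q$-probability at least

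$$
\frac1{4\beta M}\max\Big\{1-\frac\beta{2M},\frac1{4\beta}\Big\}^M\ge\frac1\Lambda .
$$

Suppose she submits at a history typical for such a vector. Since $\varepsilon_n\le1/(16M)$, Lemma 2 shows that $a$ is best by a margin of $1/(8M)$ with posterior probability at least $1-T^{-3}$. If $a$ were not first, moving it to the front would gain at least $(1-T^{-3})n_1/(8NM^3)-T^{-2}>0$, by Lemma 1(d). So she ranks $a$ first. Her histories are typical with probability at least $1-T^{-2}$, which proves the step.

*Step 2: an exchange.* Choose a player $p_l$ and an arm $a\in\mathcal K_l$ other than her home. Put $p_l$ alone at $a$, and put every player outside $O_a\cup\{p_l\}$ at home. This matching is feasible. By vacancy, the members of $O_a$ can be added one at a time. At the end all $N$ players are matched, so each arm $j$ holds exactly $|O_j|$ players. Hence, for some $p_i\in O_a$, the set

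$$
O'=(O_a\setminus\{p_i\})\cup\{p_l\}
$$

is feasible for $a$.

*Step 3: if $p_i$ and $p_l$ both rank $a$ first, some menu contains two arms.* Otherwise each menu contains only the player's home, and DA sends everyone home. Run DA with $p_i$ entering last, and let $\nu$ be the matching just before she enters. By vacancy she can be added to some arm in $\nu$. Ranking that arm first would secure it, so it is in her menu and must be $a$.

Her entry therefore displaces nobody, and $a$ holds $O_a\setminus\{p_i\}$ in $\nu$. All members of $O'$ have then already proposed to $a$. By LAD, $a$ holds at least $|O'|=|O_a|$ players in $\nu$, a contradiction.

By Step 1 and independence under $Q$, the event in Step 3 has probability at least $1/\Lambda$. There are at most $NK^2$ choices of a player and two arms, so one of them satisfies the lemma. $\square$

## Appendix B. Proof of Theorem 2

Both impossibility proofs use the following deviation. A player *simulates* a vector $z$ by running her prescribed strategy on synthetic rewards with means $z$. Since rewards are private, the matchings are distributed as if her means were $z$.

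**The market.** Since LAD fails, there are a set $P$ and a player $p_3\notin P$ with $|\mathrm{Ch}(P\cup\{p_3\})|<|\mathrm{Ch}(P)|$. The player $p_3$ must be chosen, as otherwise the two choices would coincide. By substitutability,

$$
\mathrm{Ch}(P\cup\{p_3\})=G\cup\{p_3\},\qquad G\subseteq\mathrm{Ch}(P),\qquad |G|\le|\mathrm{Ch}(P)|-2 .
$$

Choose distinct $p_1,p_2\in\mathrm{Ch}(P)\setminus G$, and let arm $a$ have choice function $\mathrm{Ch}$. Then $G\cup\{p_1,p_2\}$ is feasible for $a$. For every $S\subseteq\{p_1,p_2\}$, we have $\mathrm{Ch}(G\cup\{p_3\}\cup S)=G\cup\{p_3\}$. Subsets of feasible sets are feasible, so

$$
\text{no feasible set for } a \text{ contains } G\cup\{p_3\} \text{ together with } p_1 \text{ or } p_2. \tag{3}
$$

Arm $b$ has capacity one and ranks $p_2\succ p_1\succ p_3$ above everyone else. Arm $c$ has capacity $N$.

**The prior.** For a small constant $\delta>0$, let

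$$
I_1=[1-\delta,1],\quad I_2=[1-3\delta,1-2\delta],\quad I_3=[\tfrac12+2\delta,\tfrac12+3\delta],\quad I_4=[\tfrac12,\tfrac12+\delta].
$$

With probability $\delta$, draw the instance uniformly. Otherwise, choose type I or II for $p_3$ with equal probability and draw the means uniformly from these intervals.

| Player | $a$ | $b$ | $c$ |
|---|---|---|---|
| members of $G$ | $I_1$ | $I_4$ | $I_3$ |
| $p_1$ | $I_2$ | $I_1$ | $I_4$ |
| $p_2$ | $I_1$ | $I_2$ | $I_4$ |
| $p_3$, type I | $I_2$ | $I_1$ | $I_4$ |
| $p_3$, type II | $I_4$ | $I_1$ | $I_3$ |
| all others | $I_4$ | $I_3$ | $I_1$ |

Suppose both conditions of the theorem hold. By dominated convergence, the positive part of each regret is also $o(T)$ on average over any fixed distribution of instances with $\Delta>0$. Say that something happens *almost always* if it happens in an expected fraction $1-O(\delta)-o(1)$ of the rounds, where constants may depend on $N$. A player whose optimal stable arm has mean in $I_1\cup I_2$ is almost always matched to an arm with mean in $I_1\cup I_2$.

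**A deviation by $p_1$.** Let $p_1$ simulate a fixed vector from the row of $G$. In the simulated instance, DA gives everyone her first choice. So $p_1$ is almost always at $a$ and earns $(1-O(\delta)-o(1))T$. Her prescribed strategy must earn as much, up to $o(T)$. Under the prescribed profile she is therefore almost always at $a$ or $b$, also conditionally on type I.

**Type I.** In DA, $b$ rejects $p_3$, who displaces $p_2$ at $a$. Then $p_2$ displaces $p_1$ at $b$, and $p_1$ ends at $c$. The regret condition implies that the members of $G$ are almost always at $a$, and that $p_2$ and $p_3$ are almost always at $a$ or $b$. The same holds for $p_1$, as just shown. Since $b$ has one seat, (3) forces $p_3$ to be almost always at $b$.

**Type II.** Now DA sends $p_3$ to $c$ and leaves $p_1$ at $b$, which she prefers to every other arm by at least $\delta$. So $p_1$ holds $b$ in all but $o(T)$ rounds in expectation, and $p_3$ earns at most $(\frac12+3\delta+o(1))T$.

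Overall, $p_3$ earns at most $(\frac34+O(\delta)+o(1))T$. By simulating an independent type I vector, she is almost always at $b$ and earns $(1-O(\delta)-o(1))T$. For small $\delta$ her gain is linear in $T$, a contradiction. $\blacksquare$

## Appendix C. Proof of Theorem 3

Write $y=(y_a,y_c)$ for the means of $p_3$, so that $\Delta=\min\{\frac14,|y_a-y_c|\}$. Let $n(y)$ be the expected number of rounds she spends at $a$, and let $e(y)$ be the expected number in which she is unmatched. Let $\bar n$ and $\bar e$ be their averages over uniform $y$. Her stable arm is always $c$, so $n(y)+e(y)\le R$ whenever $|y_a-y_c|\ge1/100$.

Her prescribed payoff, minus $3T/4$, is

$$
U=\mathbb E\big[n(y)(y_a-y_c)-e(y)y_c\big]\le\frac R2+\frac{\bar n}{100}-\frac{\bar e}2 .
$$

Put $V=\frac32R+\eta+\bar n/100$. We bound $\bar n$ using two deviations.

**First deviation.** She simulates $(\frac12,1)$ and earns at least $3T/4-R$. Hence $-R\le U+\eta$, which gives $\bar e\le2V$.

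**Second deviation.** She draws an independent uniform vector $z$ and chooses $z_a'\in\{\frac12,1\}$ with $|z_a'-z_c|\ge\frac14$. Her synthetic rewards for $c$ have mean $z_c$. Let $\xi$ be her first real reward from $a$, regarded as drawn in advance. Her synthetic rewards for $a$ have mean $z_a$ if $\xi=1$ and mean $z_a'$ otherwise. This is a valid strategy, because she sees $\xi$ before she needs a synthetic reward for $a$.

Given $\xi$ and $z$, the matchings are distributed as under $z$ or $(z_a',z_c)$, independently of $y$ and of her other real rewards. We have

$$
\mathbb P(\xi=1)=\tfrac34,\qquad \mathbb E[y_a\mid\xi=1]=\tfrac79,\qquad \mathbb E[y_c\mid\xi]=\tfrac34 .
$$

Her payoff, minus $3T/4$, is therefore at least

$$
\frac34\Big(\frac{\bar n}{36}-\frac34\bar e\Big)-R=\frac{\bar n}{48}-\frac9{16}\bar e-R .
$$

This is at most $U+\eta$, so $\bar n/48\le V+\bar e/16\le\frac98V$. It follows that $\bar n\le81R+54\eta+0.54\,\bar n$, and hence

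$$
\bar n\le200(R+\eta). \tag{4}
$$

**Two indistinguishable instances.** Let $d=1/(50000(1+R+\eta))$. The strip

$$
\{y:\ 0.6\le y_c\le0.8,\ \ d\le y_a-y_c\le2d\}
$$

has prior probability $0.8d$. By (4), it contains a point $y$ with $n(y)\le250(R+\eta)/d$. Let $y'=(2y_c-y_a,\,y_c)$. Both instances have $\Delta\ge d$, and their player-optimal stable matchings differ by Example 1.

Since $y_a'(1-y_a')\ge0.16$, Lemma 9 bounds the divergence between the two laws of play by

$$
n(y)\,\frac{(4d)^2}{0.16}\le25000(R+\eta)d\le\frac12 .
$$

Their total variation distance is at most $1/2$. In each round, the probabilities of a wrong matching under the two instances thus sum to at least $1/2$. Summing over rounds, one of the two instances has $D\ge T/4$. $\blacksquare$

## Appendix D. Technical Lemmas

**Lemma 7.** *In a regular market, player-proposing DA has the following properties.*

*(a) At every step, each arm holds its choice from all proposals received so far. For every order of proposals, the outcome is the player-optimal stable matching for the submitted rankings.*

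*(b) No player can obtain an arm that she ranks higher by submitting a different ranking.*

*(c) Each $p_i$ is matched to one of her first $M_i$ arms, and the outcome depends only on these entries.*

*Proof.* Part (a) is classical under substitutability (Roth and Sotomayor 1990). Part (b) is due to Hatfield and Milgrom (2005). The additional consistency condition of Aygün and Sönmez (2013) holds because choices come from strict preferences.

For (c), an unmatched player would form a blocking pair with the arm given by vacancy. By LAD, every arm that rejected $p_i$ holds another player at the end. She is therefore rejected at most $N-1$ times, and DA never reads her later entries. $\square$

**Lemma 8** (Glicksberg 1952). *A game with finitely many players, nonempty compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium.*

**Lemma 9** (see Lattimore and Szepesvári 2020, Chapters 14 and 15). *Consider a randomized procedure that adaptively takes a bounded number of samples from Bernoulli sources. Let $\mathbb P$ and $\mathbb P'$ be its laws under the mean vectors $u$ and $u'$, and let $n_j$ be the expected number of samples from source $j$ under $\mathbb P$. Then*

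$$
2\,\mathrm{TV}(\mathbb P,\mathbb P')^2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\sum_jn_j\,\mathrm{kl}(u_j,u_j')\le\sum_{j:\,u_j\ne u_j'}n_j\frac{(u_j-u_j')^2}{u_j'(1-u_j')}.
$$
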